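\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Finite Tests of Near-Monotonicity for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study a hypothesis under which Arefizadeh and Nedi\'c proved solvability of non-monotone Variational Inequalities (VIs), namely, uniform closeness of the mapping to a $\xi$-monotone one. We consider $L$-Lipschitz mappings on $\R^m$ that are within distance $l$ of some $\mu$-strongly monotone mapping on each set of $k$ points, and we ask how far they can be from all monotone mappings. Let $\kappa=L/\mu$. For fixed $m\ge2$ and $\kappa\to\infty$, we show that the least $k$ forcing a distance $O(l)$ lies between $\kappa^{m-3\sqrt m-o(1)}$ and $O(\kappa^m)$. Thus, the exponent given by a full grid is optimal to leading order in $m$. When the dimension is unrestricted, we show that the worst distance is $l\sqrt\kappa$ up to absolute constants, for every $k\ge2$ and $\kappa\ge10^6$.
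\end{abstract}

\section{Introduction}

Much of the theory of Variational Inequalities (VIs) rests on monotonicity~\cite{FP}, and one way to go beyond it is to compare the VI mapping with a monotone mapping. Arefizadeh and Nedi\'c~\cite[Theorem~8 and the subsequent remark]{AN} showed that a VI with a continuous mapping $F:\R^m\to\R^m$ is solvable on every nonempty closed convex set if
\begin{equation}\label{eq-near}
\sup_{x\in\R^m}\|F(x)-\varphi(x)\|\le l
\end{equation}
for some $l$ and some Lipschitz continuous $\xi$-monotone mapping $\varphi$. Other relaxations of monotonicity involve only two points at a time, such as $\varepsilon$-monotonicity~\cite{LNT} and premonotonicity~\cite{IKS,AIS}. Between these two kinds of hypotheses lies a hierarchy, in which~\eqref{eq-near} is required on every set of $k$ points and $\varphi$ may depend on the set. For Lipschitz selections~\cite{FS} and smooth selections~\cite{FIL}, the analogous hierarchies collapse: a number of points depending only on the dimensions and the order of smoothness decides the problem up to a constant factor. Such results are known as finiteness principles.

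In this paper, we determine how far~\eqref{eq-near} can be weakened along this hierarchy. Suppose that $F$ is $L$-Lipschitz and that, on each set of at most $k$ points, it is within $l$ of a $\mu$-strongly monotone mapping. Let $\kappa=L/\mu$. Solvability follows from a standard coercivity argument already for $k=2$, so the question is how much weaker the hypothesis has become. We measure this by $\Gamma_m(k,\kappa)$, the supremum of the uniform distance from such an $F$ to the monotone mappings, divided by $l$. Our main contributions are:

\noindent
(1)~A lower bound in every dimension $m\ge2$ (Theorem~\ref{thm-fixed}). For an explicit integer $Q_m\ge\max\{m-1,\,2m-6\sqrt m\}$, some $c_m>0$, and all $k\ge2$,
\[
\Gamma_m(k,\kappa)\ge c_m\frac{\sqrt\kappa}{k^{1/Q_m}\ln k}
\qquad\hbox{whenever the right-hand side is at least }1.
\]

\noindent
(2)~The number of points needed for a finiteness principle (Corollary~\ref{cor-number}). For fixed $m\ge2$ and $A\ge2$, the least $k$ with $\Gamma_m(k,\kappa)\le A$ lies between $\kappa^{m-3\sqrt m-o(1)}$ and $O(\kappa^m)$ as $\kappa\to\infty$.

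\noindent
(3)~The exact order in unrestricted dimension (Theorem~\ref{thm-free}). For all $k\ge2$ and $\kappa\ge10^6$,
\[
10^{-6}\sqrt\kappa\le\sup_m\Gamma_m(k,\kappa)\le2\sqrt\kappa.
\]
Hence, no fixed number of points improves on two points by more than an absolute constant.

The upper bounds are short consequences of classical ideas on extension~\cite{Minty,DF} and approximation~\cite{BR}, and the new content lies in the examples. The closest earlier example known to us is due to Br\"uckerhoff and Juillet~\cite{BJ}, who use nearly parallel segments in the plane to disprove a martingale Wasserstein inequality. It concerns a two-point cost and convex functions, and it does not address $k$-point conditions. We bound distances from below by summing monotonicity inequalities over a balanced network, as is done for expansive motions in~\cite{CDR}. The edges of the network are corrugated in an additional direction, in the spirit of~\cite{Nash}. A periodic network in Euclidean space gives the exponent $(m-1)/2$ in item~(2). To almost double it, we construct a cubic monotone mapping under which the relevant geometry is that of a nilpotent group, where volume grows faster.

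Section~\ref{sec-notions} contains the definitions and two basic lemmas. Section~\ref{sec-main} gives the upper bounds and the two constructions, and Section~\ref{sec-concl} summarizes the results and what remains open.

\section{Notions and Terminology}\label{sec-notions}

We use the Euclidean norm for vectors and the operator norm for matrices. Given two points $z,z'$ and a mapping $G$, we write
\[
\Delta z=z'-z,\qquad \Delta G=G(z')-G(z),\qquad [G]=\ip{\Delta G}{\Delta z}.
\]
The mapping $G$ is \emph{monotone} on a set if $[G]\ge0$ for all pairs in the set, and \emph{$\mu$-strongly monotone} if $[G]\ge\mu\|\Delta z\|^2$. It is \emph{$\xi$-monotone}, for $\xi>1$, if $[G]\ge c\|\Delta z\|^\xi$ with some $c>0$. The problem VI$(K,F)$ asks for $x^*\in K$ such that $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in K$.

\begin{defn}[$k$-Point Test]
Let $k\ge2$ and $\mu,l>0$. A mapping $F:\R^m\to\R^m$ passes the $k$-point test with parameters $(\mu,l)$ if, for every $S\subset\R^m$ with $|S|\le k$, there is a $\mu$-strongly monotone $\varphi_S:S\to\R^m$ with $\|F-\varphi_S\|\le l$ on $S$.
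\end{defn}

\begin{defn}[Loss Factor]
Let $d(F)$ be the infimum of $\sup_x\|F(x)-\varphi(x)\|$ over all monotone $\varphi:\R^m\to\R^m$. For $\kappa\ge1$, the loss factor $\Gamma_m(k,\kappa)$ is the supremum of $d(F)/l$ over all $\mu,l>0$ and all $\kappa\mu$-Lipschitz $F:\R^m\to\R^m$ that pass the $k$-point test with parameters $(\mu,l)$.
\end{defn}

\begin{rem}
The two-point test gives
\begin{equation}\label{eq-two}
[F]\ge\mu\|\Delta x\|^2-2l\|\Delta x\|.
\end{equation}
Thus, $F$ is coercive and, if it is continuous, VI$(K,F)$ is solvable for every nonempty closed convex $K$~\cite[Section~2.2]{FP}. On the other hand, \eqref{eq-near} fails for every constant below $d(F)$ and every $\xi$-monotone $\varphi$. Theorem~8 of~\cite{AN} is stated for the natural mappings of $F$ and $\varphi$, which equal $F$ and $\varphi$ when $K=\R^m$. So our lower bounds also apply to that hypothesis for unconstrained VIs.
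\end{rem}

Suppose that $F$ is Lipschitz continuous, $\varphi$ is monotone, and $\sup\|F-\varphi\|<d$. Then we may assume that $\varphi$ is Lipschitz continuous. Indeed, $\varphi$ is continuous almost everywhere~\cite[Chapter~12]{RW}, so we can convolve it with a smooth probability density of small support. This keeps the strict bound and any strong monotonicity constant. The result is Lipschitz continuous because $\varphi-F$ is bounded. We refer to this step as \emph{smoothing}.

The following lemma is a variant of the extension theorems in~\cite{Minty,DF}. Given an inner product space $\mathcal H$, we call a set of triples $(x,u,\eta)\in\R^n\times\R^n\times\mathcal H$ \emph{compatible} if $\ip{\Delta u}{\Delta x}+\|\Delta\eta\|^2\ge0$ for any two of them.

\begin{lem}[Extension]\label{lem-ext}
Let $\mathcal A$ be a nonempty compatible set. Assume that either (i)~all of its $u$-components lie in a closed ball $B$, or (ii)~every $x\in\R^n$ occurs in it. Then, for any $\eta_0:\R^n\to\mathcal H$, there is $u_0:\R^n\to\R^n$ such that $\mathcal A\cup\{(x,u_0(x),\eta_0(x))\mid x\in\R^n\}$ is compatible. In case~(i), $u_0$ can be chosen with values in $B$.
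\end{lem}
\begin{proof}
By Zorn's lemma, it suffices to add one triple $(x,u,\eta)$ with $x$ and $\eta$ prescribed. Each existing triple imposes the affine constraint $\ip{u-u_i}{x-x_i}+\|\eta-\eta_i\|^2\ge0$ on $u$. Take finitely many constraints and probability weights $\lambda_i$. At $u=\sum_i\lambda_iu_i$, the weighted sum of their left-hand sides is at least
\[
\frac12\sum_{i,j}\lambda_i\lambda_j\left(\ip{u_i-u_j}{x_i-x_j}+\|\eta_i-\eta_j\|^2\right)\ge0.
\]
By the minimax theorem, some $u$ in the convex hull of the $u_i$ satisfies these finitely many constraints. All constraints can then be met by compactness. In case~(i) we use the ball $B$, and in case~(ii) we use the box defined by the constraints at the points $x\pm e_j$.
\end{proof}

We mostly use the lemma in the following form.
\begin{quote}
(E) Let $A$ be symmetric positive semidefinite. If $M$ is monotone on a subset of $\R^n$ and $\|M(x)-Ax\|\le b$ there, then $M$ has a monotone extension to $\R^n$ with the same bound.
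\end{quote}
To obtain~(E), apply case~(i) to the triples $(x,M(x)-Ax,A^{1/2}x)$ with $\eta_0(x)=A^{1/2}x$.

The next lemma is the source of our lower bounds on $d(F)$.

\begin{lem}[Curve Inequality]\label{lem-curve}
Let $F$ and $\varphi$ be Lipschitz continuous, let $\varphi$ be monotone, and let $H=\varphi-F$ satisfy $\|H\|\le d$. For any continuous, piecewise smooth curve $z:[0,1]\to\R^m$,
\[
-\int_0^1\Big\langle\frac{d}{d\sigma}F(z),\dot z\Big\rangle d\sigma
\le\ip{H(z(1))}{\dot z(1)}-\ip{H(z(0))}{\dot z(0)}+d\,\mathrm{Var}(\dot z),
\]
where $\mathrm{Var}$ denotes the total variation.
\end{lem}
\begin{proof}
By monotonicity, $\ip{\frac{d}{d\sigma}\varphi(z)}{\dot z}\ge0$ almost everywhere. Hence, the left-hand side is at most $\int_0^1\ip{\frac{d}{d\sigma}H(z)}{\dot z}d\sigma$, and we integrate by parts.
\end{proof}

\section{Main Results}\label{sec-main}

In this section, we first establish what the $k$-point test guarantees. We then construct mappings that show the limits of these guarantees.

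\subsection{Upper Bounds}

\begin{thm}\label{thm-upper}
Let $F:\R^m\to\R^m$ be $L$-Lipschitz and pass the $k$-point test with parameters $(\mu,l)$, and let $\kappa=L/\mu$. Then, there is a Lipschitz continuous, $(\mu/2)$-strongly monotone $\varphi:\R^m\to\R^m$ such that
\begin{itemize}
\item[(a)] $\sup\|F-\varphi\|\le2l\sqrt\kappa$, if $k\ge2$;
\item[(b)] $\sup\|F-\varphi\|\le2l$, if $k\ge(170m\kappa)^m$.
\end{itemize}
\end{thm}
\begin{proof}
Relation~\eqref{eq-two} implies $\kappa\ge1$. By smoothing, it suffices to obtain the bounds with strict inequality and without Lipschitz continuity.

(a) Let $G(x)=F(x)-\mu x/2$. By~\eqref{eq-two}, we have $[G]\ge-2l^2/\mu$. Take an orthonormal family $\{e_x\}$ indexed by $\R^m$. Then the triples $(x,G(x),le_x/\sqrt\mu)$ are compatible. Lemma~\ref{lem-ext}(ii), with $\eta_0=0$, gives a monotone $u_0$ such that $\ip{u_0(x)-G(y)}{x-y}\ge-l^2/\mu$ for all $x,y$. Choosing $y$ at distance $\sigma$ from $x$ in the direction of $u_0(x)-G(x)$, we obtain
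\[
\|u_0(x)-G(x)\|\le(L-\mu/2)\sigma+\frac{l^2}{\mu\sigma}.
\]
The minimum over $\sigma>0$ is $2l\sqrt{\kappa-1/2}$, so we can take $\varphi(x)=u_0(x)+\mu x/2$.

(b) Let $\delta=l/(20L)$ and $h=8\sqrt m\,l/\mu$. For each $z\in h\mathbb Z^m$, choose a $\delta$-net $S_z$ of the cube with center $z$ and half-side $h+9\delta$, with
\[
|S_z|\le\lceil\sqrt m(h/\delta+9)\rceil^m\le(170m\kappa)^m.
\]
By the test and~(E), there is a $\mu$-strongly monotone $\varphi_z$ on $\R^m$ that is within $l$ of $F$ on $S_z$. Let $x\in z+[-h,h]^m$, and write $\varphi_z(x)-F(x)=Dv$ with $D\ge0$ and $\|v\|=1$. Pick $y\in S_z$ within $\delta$ of $x+9\delta v$. Then,
\[
0\le\ip{\varphi_z(y)-\varphi_z(x)}{y-x}\le(l+10L\delta)10\delta-8\delta D,
\]
so $D\le15l/8$.

Define $\varphi=\sum_z\pi_z\varphi_z$, using the partition of unity $\pi_z(x)=\prod_i(1-|x_i-z_i|/h)_+$. Then $\|\varphi-F\|\le15l/8$. For $x,x'$ in one closed cell of the grid, we have $\sum_z|\Delta\pi_z|\le2\sqrt m\|\Delta x\|/h$ and
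\[
\Delta\varphi=\sum_z\pi_z(x)\Delta\varphi_z+\sum_z\Delta\pi_z\,\big(\varphi_z(x')-F(x')\big),
\]
where only the corners $z$ of the cell contribute. Hence, $[\varphi]\ge(\mu-4\sqrt m\,l/h)\|\Delta x\|^2=\frac\mu2\|\Delta x\|^2$. Cutting a segment at the walls of the cells extends this inequality to all pairs.
\end{proof}

\subsection{Lower Bounds}

Both constructions use the same building block. We call a nonempty set $\N\subset\R^n$ a \emph{network} if any two distinct points of $\N$ are either at distance $1$, in which case they form an \emph{edge}, or at distance at least $\sqrt2$. For $0<\rho\le1/20$, let
\[
\psi_\N(x)=\big(\rho-\mathrm{dist}(x,\N)\big)_+.
\]
Along an edge traversed at unit speed, the derivative $\dot\psi_\N$ takes the values $-1,0,1$ on successive intervals of lengths $\rho,1-2\rho,\rho$. Therefore,
\begin{equation}\label{eq-edge}
\int_0^1\dot\psi_\N^2\,d\sigma=2\rho,\qquad \mathrm{Var}(\dot\psi_\N)=2.
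\end{equation}

In our examples, $[F]$ loses $|\Delta\psi_\N|^2$ and gains slightly less than $2\rho\|\Delta x\|^2$, so every edge has a small deficit. The next lemma shows that a motion of the network which shortens no edge yields a bounded correction that covers this loss.

\begin{lem}\label{lem-balls}
Let $\N$ be a network and $E$ a symmetric matrix with $\|E\|\le1$. Let $v:\N\to\R^n$ satisfy $\|v(a)-Ea\|\le1$ for all $a$, $\|\Delta v\|\le\|\Delta a\|/4$ for all pairs, and $\ip{\Delta v}{\Delta a}\ge0$ for all edges. Then, there is $W:\R^n\to\R^n$ with $\|W\|\le2\rho$ such that, for all $x,x'\in\R^n$,
\begin{equation}\label{eq-cell}
(2\rho+6\rho^2)\|\Delta x\|^2+\rho\ip{E\Delta x}{\Delta x}+\ip{\Delta W}{\Delta x}\ge|\Delta\psi_\N|^2.
\end{equation}
\end{lem}
\begin{proof}
Let $\gamma=2\rho+6\rho^2$. On the disjoint closed balls of radius $\rho$ around the points of $\N$, define
\[
M(a+g)=\gamma a+\rho v(a)+g,\qquad\|g\|\le\rho.
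\]
Within one ball, $[M]=\|\Delta x\|^2$. For two different balls, $\|\Delta g\|\le2\rho$ and $\gamma+\rho/4\le3\rho$, so
\begin{align*}
[M]&\ge\gamma\|\Delta a\|^2+\rho\ip{\Delta v}{\Delta a}-2\rho(1+\gamma+\rho/4)\|\Delta a\|\\
&\ge\gamma\|\Delta a\|(\|\Delta a\|-1)+\rho\ip{\Delta v}{\Delta a}.
\end{align*}
This is nonnegative for an edge. Otherwise, it is at least $\rho\|\Delta a\|^2(2-\sqrt2-1/4)>0$. Thus, $M$ is monotone.

The matrix $A=\gamma I+\rho E$ satisfies $0\preceq A\preceq I$, and
\[
M(a+g)-A(a+g)=\rho(v(a)-Ea)+(I-A)g
\]
has norm at most $2\rho$. Extend $M$ by~(E) and let $W(x)=M(x)-Ax$.

Let $\ell\le\|\Delta x\|$ be the length of the part of the segment $[x,x']$ that lies in the balls. The component of $M$ along the segment is nondecreasing, and it has slope $1$ in each ball. Hence, $[M]\ge\ell\|\Delta x\|\ge\ell^2$. Since $\psi_\N$ is $1$-Lipschitz and vanishes outside the balls, $|\Delta\psi_\N|\le\ell$, and~\eqref{eq-cell} follows.
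\end{proof}

\subsubsection{Large Girth Based Approach}

Here, we use a network in which every set of $k$ points spans a forest.

\begin{thm}\label{thm-free}
For all $k\ge2$ and $\kappa\ge10^6$, we have $10^{-6}\sqrt\kappa\le\sup_m\Gamma_m(k,\kappa)\le2\sqrt\kappa$.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm-upper}(a). For the lower bound, let $\rho=1/100$ and $R=\rho\sqrt{\kappa/2}\ge3$, and take an integer $D\ge4R^2$.

\emph{The network.} There is a finite $D$-regular simple graph with no cycle of length at most $k$~\cite{ES}. Let $n$ be its number of edges, and fix a vertex $o$. Identify $\{0,1\}^n$ with the sets of edges. Let $\N$ consist of those sets whose boundary modulo $2$ equals $o+o'$ for some vertex $o'$, possibly $o'=o$. Flipping one coordinate keeps such a point in $\N$ exactly when the corresponding edge contains $o'$. Thus, $\N$ is a network with $D$ mutually orthogonal edges at every point. Along a cycle of $\N$, the vertex $o'$ makes a closed walk without backtracking. Therefore, every cycle of $\N$ has length greater than $k$.

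\emph{The mapping.} For $z=(x,y)\in\R^n\times\R$, define
\[
F(z)=\rho^2z+\big((2\rho-2\rho^2)x,\ R^2y+2R\psi_\N(x)\big).
\]
Let $\mu=\rho^2$ and $l=2\rho$. The mapping $F$ is Lipschitz continuous with constant $2R^2=\kappa\mu$. Completing the square in $\Delta y$ gives
\begin{equation}\label{eq-free}
[F]\ge\mu\|\Delta z\|^2+(2\rho-2\rho^2)\|\Delta x\|^2-|\Delta\psi_\N|^2.
\end{equation}

\emph{The test.} Let $|S|\le k$, and let $Z$ consist of the points of $\N$ within distance $\rho$ of the $x$-component of some point of $S$. If $Z$ is empty, we take $\varphi_S=F$. Otherwise, $\psi_\N=\psi_Z$ at these $x$-components, and $Z$ spans a forest since $|Z|\le k$.

Choose a root in each tree. Let $u(a)=0$ at a root, and let $u(a)$ be $a$ minus its parent elsewhere. Adjacent edges are orthogonal, so $\ip{\Delta u}{\Delta a}=1$ on every edge of $Z$. Hence, Lemma~\ref{lem-balls} applies to $Z$ with $v(a)=(u(a)-a)/12$ and $E=-I/12$. Since $6\rho^2-\rho/12\le-2\rho^2$, relations~\eqref{eq-cell} and~\eqref{eq-free} show that $F(z)+(W(x),0)$ is $\mu$-strongly monotone on $S$. Thus, $F$ passes the test.

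\emph{The distance.} Let $d>d(F)$. By smoothing, there are $\varphi$ and $H$ as in Lemma~\ref{lem-curve}. For an edge $\{a,a'\}$, consider the curve $z=(x,-\psi_\N(x)/R)$ with $x=a+\sigma\Delta a$. By~\eqref{eq-edge},
\[
\int_0^1\Big\langle\frac{d}{d\sigma}F(z),\dot z\Big\rangle d\sigma=-\rho^2+\frac{2\rho^3}{R^2}\le-\frac{\rho^2}{2}.
\]
Let $h(a)$ be the $x$-component of $H(a,-\rho/R)$. Lemma~\ref{lem-curve} gives
\[
\rho^2/2\le\ip{\Delta h}{\Delta a}+4d/R.
\]
The $D$ edge vectors at a point add up to a vector of norm $\sqrt D$. So the sum of $\ip{\Delta h}{\Delta a}$ over all $D|\N|/2$ edges is at most $d\sqrt D|\N|$. Averaging over the edges, we get $\rho^2/2\le2d/\sqrt D+4d/R\le5d/R$. Therefore, $d(F)/l\ge\rho R/20\ge10^{-6}\sqrt\kappa$.
\end{proof}

\subsubsection{Nilpotent Group Based Approach}

We now fix the dimension. Let $r\ge1$, $q=r(r-1)/2$, and $Q=r+2q=r^2$. Throughout the construction, $c$ and $C$ are positive constants that depend only on $r$ and may change from line to line.

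For $x,x'\in\R^r$, let $x\wedge x'=(x_ix_j'-x_jx_i')_{i<j}\in\R^q$. The set $\G=\R^r\times\R^q$ is a group under
\[
(x,t)\cdot(x',t')=(x+x',\,t+t'+x\wedge x').
\]
For $p=(x,t)$ and $p'=(x',t')$, we have $p^{-1}p'=(\Delta x,\vartheta)$, where
\[
\vartheta=\Delta t-x\wedge x'.
\]
The following identity connects this group with monotonicity.

\begin{lem}\label{lem-cubic}
There is a Lipschitz continuous monotone mapping $P$ of $\R^r\times\R^q\times\R$ into itself such that, for any two points $w=(x,t,s)$ and $w'=(x',t',s')$ of norm at most $2$,
\begin{equation}\label{eq-cubic}
[P]=\|\Delta t-x\wedge x'\|^2+\tfrac14\|\Delta x\|^4+\tfrac34\big(\Delta s-\|x'\|^2+\|x\|^2\big)^2.
\end{equation}
\end{lem}
\begin{proof}
Define $J(t,x)\in\R^r$ by $\ip{J(t,x)}{v}=\ip{t}{x\wedge v}$ for all $v$, and let
\[
P_0(x,t,s)=\Big(\|x\|^2x-2J(t,x),\ \ t,\ \ \tfrac34(s-2\|x\|^2)\Big).
\]
We have $\ip{\Delta J}{\Delta x}=\ip{\Delta t}{x\wedge x'}$. With $\alpha=\|x\|^2$, $\beta=\|x'\|^2$, and $D=\|\Delta x\|^2$, we also have
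\begin{align*}
\ip{\beta x'-\alpha x}{\Delta x}&=\tfrac12(\beta-\alpha)^2+\tfrac12(\alpha+\beta)D,\\
\|x\wedge x'\|^2=\alpha\beta-\ip{x}{x'}^2&=-\tfrac14(\beta-\alpha)^2+\tfrac12(\alpha+\beta)D-\tfrac14D^2.
\end{align*}
These three relations give~\eqref{eq-cubic} for $P_0$ on the whole space. In particular, $P_0$ is monotone.

Let $\zeta$ be smooth and compactly supported, with $\zeta(w)=1$ for $\|w\|\le3$. Let $\Pi$ be the projection on the ball $\|w\|\le2$, and set $P(w)=\zeta(w)P_0(w)+C(w-\Pi(w))$. Both terms are monotone on the ball $\|w\|\le3$. Outside it, the Jacobian of $w-\Pi(w)$ is symmetric with eigenvalues at least $1/3$, while the Jacobian of $\zeta P_0$ is bounded. So $P$ is monotone for a large enough $C$.
\end{proof}

We use the left-invariant derivatives $X_i=\partial_{x_i}+\ip{x\wedge e_i}{\nabla_t}$ on $\G$, called \emph{horizontal}. The derivative along the line $\sigma\mapsto p\cdot(\sigma v,0)$ is $\sum_iv_iX_i$, and
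\begin{equation}\label{eq-comm}
X_iX_j-X_jX_i=2\partial_{t_{ij}}\qquad\hbox{for }i<j.
\end{equation}
For $u:\G\to\R^r$, let $Xu$ be the matrix with columns $X_iu$. The exponent $Q$ enters through the next lemma, which uses a standard dyadic decomposition on homogeneous groups~\cite{FoS}.

\begin{lem}\label{lem-field}
Let $0<\varepsilon\le1$, $k\ge2$, and $S\subset\G$ with $|S|\le k$. Then, there is a smooth $u:\G\to\R^r$ with $\operatorname{tr}Xu\ge1$ on $S$ such that, on all of $\G$,
\[
\|u\|\le Ck^{1/Q}/\varepsilon,\qquad\|Xu\|\le C\ln k,
\]
and all horizontal derivatives of $u$ of orders two and three are bounded by $C\varepsilon$.
\end{lem}
\begin{proof}
Write $g_\lambda(x,t)=\lambda^{-Q}g(x/\lambda,t/\lambda^2)$ and $(f*g)(p)=\int f(p')g(p'^{-1}p)\,dp'$. Then,
\[
\|g_\lambda\|_{L^1}=\|g\|_{L^1},\qquad X_i(f*g_\lambda)=\lambda^{-1}f*(X_ig)_\lambda.
\]
The mapping $p'\mapsto p'^{-1}p$ preserves Lebesgue measure. So $|f*g|$ is bounded both by $\|f\|_\infty\|g\|_{L^1}$ and by $\|f\|_{L^1}\|g\|_\infty$.

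Fix a nonnegative $\phi\in C_c^\infty(\G)$ with integral $1$. The function $\phi-\phi_2$ has integral $0$, so it is a sum of ordinary partial derivatives of $C_c^\infty$ functions. Using $\partial_{x_i}g=X_ig-\operatorname{div}_t(g\,x\wedge e_i)$ and~\eqref{eq-comm}, we can write $\phi-\phi_2=\operatorname{tr}X\Theta$ with $\Theta\in C_c^\infty(\G,\R^r)$.

Let $\lambda_j=2^j/\varepsilon$. Let $f$ be the indicator of the set of all $p'$ with $p'^{-1}p\in\operatorname{supp}\phi_{\lambda_0}$ for some $p\in S$. Then $f*\phi_{\lambda_0}=1$ on $S$ and $\|f\|_{L^1}\le Ck\lambda_0^Q$. Hence, $f*\phi_{\lambda_N}\le Ck2^{-NQ}\le1/2$ for some integer $N\ge1$ with $2^N\le Ck^{1/Q}$. Define
\[
u=2\sum_{j=0}^{N-1}\lambda_j\,f*\Theta_{\lambda_j}.
\]
By telescoping, $\operatorname{tr}Xu=2f*(\phi_{\lambda_0}-\phi_{\lambda_N})\ge1$ on $S$. For $0\le n\le3$, a horizontal derivative of order $n$ of the $j$-th term is bounded by $C\lambda_j^{1-n}$. Summing over $j$, and using $N\le C\ln k$, gives the stated bounds.
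\end{proof}

Next, we choose the network. Let $\tau_0,\ldots,\tau_r\in\R^r$ be unit vectors with $\ip{\tau_i}{\tau_j}=-1/r$ for $i\ne j$, so that
\[
\sum_j\tau_j=0,\qquad\sum_j\tau_j\tau_j^T=\frac{r+1}{r}I.
\]
For $i=0,1$, let $\N_i$ be the set of all $\sum_jn_j\tau_j$ with integers $n_j$ summing to $i$. We have
\[
\Big\|\sum_jn_j\tau_j\Big\|^2=\frac{r+1}{r}\sum_jn_j^2-\frac1r\Big(\sum_jn_j\Big)^2.
\]
It follows that $\N=\N_0\cup\N_1$, the $r$-dimensional diamond, is a network. Its edges are $\{a,a+\tau_j\}$ with $a\in\N_0$, and $\N_0$ is a lattice of full rank. From now on, $\psi=\psi_\N$.

\begin{lem}[Correction on $k$ Points]\label{lem-correct}
There is $c_0>0$, depending only on $r$, such that the following holds for $k\ge2$ and $\rho=c_0/\ln k\le1/20$. For every $S\subset\G$ with $|S|\le k$, there is $U:\G\to\R^r$ with $\|U\|\le C\rho^2k^{1/Q}$ such that, for all $p,p'\in S$,
\begin{equation}\label{eq-correct}
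(2\rho-13\rho^2)\|\Delta x\|^2+\|\vartheta\|^2+\ip{\Delta U}{\Delta x}\ge|\Delta\psi|^2.
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: constant matrices.} Let $E$ be symmetric, with $\operatorname{tr}E=0$ and $\|E\|\le1/(4r+4)$. The numbers $\ip{E\tau_j}{\tau_j}$ sum to zero. Therefore, the vector
\[
b=\frac r{r+1}\sum_j\ip{E\tau_j}{\tau_j}\tau_j
\]
satisfies $\ip{b}{\tau_j}=\ip{E\tau_j}{\tau_j}$ for all $j$, and $\|b\|\le r\|E\|$. Let $v(a)=Ea+b$ on $\N_0$ and $v(a)=Ea$ on $\N_1$. Then $\ip{\Delta v}{\Delta a}=0$ on edges and $\|\Delta v\|\le\|\Delta a\|/4$ for all pairs. So Lemma~\ref{lem-balls} gives a mapping $W$ satisfying~\eqref{eq-cell}.

In the space of symmetric matrices with zero trace, fix a simplex with $0$ in its interior and with vertices of norm at most $1/(4r+4)$. Relation~\eqref{eq-cell} is preserved by convex combinations of pairs $(E,W)$. We interpolate the mappings $W$ at the vertices using barycentric coordinates. This gives $\beta_0\in(0,1]$, depending only on $r$, and mappings $W(\cdot,E)$ that satisfy~\eqref{eq-cell} for all $E$ in this space with $\|E\|\le\beta_0$. Moreover,
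\begin{equation}\label{eq-W}
\|W(x,E)\|\le2\rho,\qquad\|W(x,E)-W(x,E')\|\le C\rho\|E-E'\|.
\end{equation}

\emph{Step 2: the correction.} Take $u$ from Lemma~\ref{lem-field}. The number $\varepsilon$ will be chosen small, depending only on $r$; the constants multiplying it below do not depend on $\varepsilon$, $\rho$, or $k$. Choose $c_0$ so that $\rho\le1/20$ and $21r\rho\|Xu\|\le\beta_0/2$. Let $E(p)$ be the symmetric trace-free part of $21r\rho Xu(p)$, so that $\|E(p)\|\le\beta_0$. Define
\[
U(p)=21r\rho^2u(p)+W(x,E(p)).
\]
Since $\rho k^{1/Q}\ge c_0/Q$, we have $\|U\|\le C\rho^2k^{1/Q}$ once $\varepsilon$ is fixed.

\emph{Step 3: verification.} Let $p''=p\cdot(\Delta x,0)=(x',t'-\vartheta)$. By~\eqref{eq-comm} and Lemma~\ref{lem-field}, the $t$-derivatives of $u$ and $Xu$ are bounded by $C\varepsilon$. With~\eqref{eq-W}, this gives
\[
\|U(p')-U(p'')\|\le C\varepsilon\rho^2\|\vartheta\|\le\rho\|\vartheta\|
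\]
for small $\varepsilon$. Thus, $\|\vartheta\|^2+\ip{U(p')-U(p'')}{\Delta x}\ge-\rho^2\|\Delta x\|^2$, and it remains to show that
\begin{equation}\label{eq-horiz}
(2\rho-14\rho^2)\|\Delta x\|^2+\ip{U(p'')-U(p)}{\Delta x}\ge|\Delta\psi|^2.
\end{equation}

\noindent\emph{Case $\|\Delta x\|\ge10$}: We have $\|U(p'')-U(p)\|\le\frac\rho2\|\Delta x\|+4\rho\le0.9\rho\|\Delta x\|$ and $2\rho-14\rho^2\ge1.3\rho$. So the left-hand side of~\eqref{eq-horiz} is at least $40\rho$, while $|\Delta\psi|^2\le\rho^2$.

\noindent\emph{Case $\|\Delta x\|<10$}: Let $E=E(p)$. Taylor's formula along the line from $p$ to $p''$ and~\eqref{eq-W} give
\[
U(p'')-U(p)=21r\rho^2Xu(p)\Delta x+W(x',E)-W(x,E)+e,
\]
where $\|e\|\le C\varepsilon\rho^2\|\Delta x\|\le\rho^2\|\Delta x\|$ for small $\varepsilon$. Since $\operatorname{tr}Xu(p)\ge1$,
\[
21r\rho^2\ip{Xu(p)\Delta x}{\Delta x}\ge\rho\ip{E\Delta x}{\Delta x}+21\rho^2\|\Delta x\|^2.
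\]
As $-14+21-1=6$, relation~\eqref{eq-horiz} follows from~\eqref{eq-cell}.
\end{proof}

For $m\ge2$, let $r_m$ be the largest integer $r\ge0$ with $r(r+1)/2+2\le m$, and let
\[
Q_m=\max\{m-1,\ r_m^2\}.
\]
Using Lemmas~\ref{lem-cubic} and~\ref{lem-correct}, we obtain our main result.

\begin{thm}\label{thm-fixed}
For every $m\ge2$, there is $c_m>0$ such that, for all $k\ge2$ and $\kappa\ge1$,
\[
\Gamma_m(k,\kappa)\ge c_m\frac{\sqrt\kappa}{k^{1/Q_m}\ln k}
\]
whenever the right-hand side is at least $1$.
\end{thm}
\begin{proof}
We first prove the bound with the exponent $Q=r^2$ in dimension $r+q+2=r(r+1)/2+2$.

\emph{The mapping.} Let $\rho$ be as in Lemma~\ref{lem-correct}, let $l=C\rho^2k^{1/Q}$ be the bound on $U$ given there, and let $\mu=\rho^2$. Write $z=(w,y)$, with $w=(x,t,s)$ and $y\in\R$. For $R\ge1$, let $\chi(w)=\min\{1,(2-\|w\|/R)_+\}$ and define
\[
F(z)=2\rho^2z+\big((2\rho-13\rho^2)x,0,0,0\big)+\big(R^3P(w/R),\ R^2y+2R\chi(w)\psi(x)\big).
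\]
This mapping is $C_0R^2$-Lipschitz, with $C_0$ depending only on $r$. We choose $R=\rho\sqrt{\kappa/C_0}$, so that $C_0R^2=\kappa\mu$. By taking $c_m$ small, the hypothesis of the theorem makes $R/k^{1/Q}$ larger than any prescribed constant. Since $\rho k^{1/Q}\ge c_0/Q$, we may therefore assume that $R$ is large, in particular $R\ge16$, and that
\begin{equation}\label{eq-R}
(3\rho+l)/R\le\rho^2.
\end{equation}

\emph{The test.} Let $|S|\le k$. Apply Lemma~\ref{lem-correct} to the points $(x,Rt)$ with $z\in S$, and let
\[
\varphi_S(z)=F(z)+\big(\chi(w)U(x,Rt),0,0,0\big).
\]
Then $\|\varphi_S-F\|\le l$. For $z,z'\in S$, put $\chi_0=\min\{\chi(w),\chi(w')\}$ and $\vartheta=R\Delta t-x\wedge x'$. The term $R^3P(w/R)$ contributes at least $\chi_0\|\vartheta\|^2$ to $[\varphi_S]$. This follows from~\eqref{eq-cubic} if $\chi_0>0$, and from monotonicity otherwise.

Since $|\Delta\chi|\le\|\Delta z\|/R$, $0\le\psi\le\rho$, and $|\Delta\psi|\le\|\Delta z\|$, we also have
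\begin{align*}
R^2(\Delta y)^2+2R\,\Delta y\,\Delta(\chi\psi)&\ge-|\Delta(\chi\psi)|^2\ge-\chi_0|\Delta\psi|^2-\frac{3\rho}R\|\Delta z\|^2,\\
\ip{\Delta(\chi U)}{\Delta x}&\ge\chi_0\ip{\Delta U}{\Delta x}-\frac lR\|\Delta z\|^2.
\end{align*}
Adding these estimates gives
\[
[\varphi_S]\ge\Big(2\rho^2-\frac{3\rho+l}R\Big)\|\Delta z\|^2
+\chi_0\Big((2\rho-13\rho^2)\|\Delta x\|^2+\|\vartheta\|^2+\ip{\Delta U}{\Delta x}-|\Delta\psi|^2\Big).
\]
By~\eqref{eq-correct} and~\eqref{eq-R}, this is at least $\mu\|\Delta z\|^2$. Thus, $F$ passes the test.

\emph{The distance: one edge.} Let $d>d(F)$, and take $\varphi$ and $H$ as in Lemma~\ref{lem-curve}. Let $p=(a,t)\in\N_0\times\R^q$ with $\|p\|\le R/2$, and let $0\le j\le r$. Consider the curve
\[
z(\sigma)=\Big(x,\ \ t+\frac{\sigma\,a\wedge\tau_j}R,\ \ \frac{\|x\|^2}R,\ \ -\frac{\psi(x)}R\Big),\qquad x=a+\sigma\tau_j,\quad0\le\sigma\le1.
\]
Since $R\ge16$, it stays in the region $\|w\|\le R$, where $\chi=1$. Its velocity is
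\[
\dot z=\Lambda_x\tau_j-(0,0,0,\dot\psi/R),\qquad\hbox{where }\ \Lambda_xv=\Big(v,\frac{x\wedge v}R,\frac{2\ip xv}R,0\Big).
\]
In this region, $\|\Lambda_x\|^2\le5$ and $\|\dot z\|^2\le6$.

For two points of the curve, the first and third terms of~\eqref{eq-cubic} vanish at $w/R$ and $w'/R$. So $R^3P(w/R)$ contributes $(\Delta\sigma)^4/4$ to $[F]$, and it contributes nothing to $\ip{\frac d{d\sigma}F(z)}{\dot z}$. By~\eqref{eq-edge},
\[
\int_0^1\Big\langle\frac d{d\sigma}F(z),\dot z\Big\rangle d\sigma\le12\rho^2+(2\rho-13\rho^2)-2\rho=-\rho^2.
\]
Also, $\mathrm{Var}(\dot z)\le4/R$. Define
\[
\Phi_j(a,t)=\Big(a+\tau_j,\ t+\frac{a\wedge\tau_j}R\Big),\qquad
h(a,t)=\Lambda_a^TH\Big(a,t,\frac{\|a\|^2}R,-\frac\rho R\Big),
\]
where $h$ is defined on $\N\times\R^q$. The $y$-components at the two endpoints contribute at most $2d/R$ in Lemma~\ref{lem-curve}, and we obtain
\begin{equation}\label{eq-oneedge}
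\rho^2-6d/R\le\ip{h(\Phi_jp)-h(p)}{\tau_j}.
\end{equation}

\emph{The distance: summation.} Equip $\N_i\times\R^q$ with the product of the counting and Lebesgue measures. Each $\Phi_j$ is a measure-preserving bijection from $\N_0\times\R^q$ to $\N_1\times\R^q$. Let $\omega(p)=(1-4\|p\|/R)_+$. Since $\sum_j\tau_j=0$, the following integrals over $\N_0\times\R^q$ satisfy
\[
\sum_j\int\omega\,\ip{h}{\tau_j}=0,\qquad
\sum_j\int(\omega\circ\Phi_j)\,\ip{h\circ\Phi_j}{\tau_j}=0.
\]
Multiplying~\eqref{eq-oneedge} by $\omega(p)$, integrating, and summing over $j$, we get
\[
(r+1)\Big(\rho^2-\frac{6d}R\Big)\int\omega\le\sum_j\int(\omega-\omega\circ\Phi_j)\,\ip{h\circ\Phi_j}{\tau_j}.
\]
Wherever the last integrand is nonzero, we have $\|a\|\le R/4+1$, so $\|\Phi_jp-p\|\le2$ and $\|p\|\le R/2$. There, the integrand is at most $(8/R)\cdot3d$. For large $R$, the set $\|p\|\le R/2$ has measure at most $CR^{r+q}$, and $\int\omega\ge cR^{r+q}$. Hence, $\rho^2\le Cd/R$, and
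\[
\frac{d(F)}l\ge\frac{cR}{k^{1/Q}}\ge c\,\frac{\sqrt\kappa}{k^{1/Q}\ln k}.
\]

\emph{Other dimensions.} The same proof gives the exponent $Q=r$ in dimension $r+1$. For this, delete the coordinates $t,s$ and the mapping $P$, and use $\G=\R^r$, $q=0$, $X_i=\partial_{x_i}$, and $\vartheta=0$. Lemmas~\ref{lem-field} and~\ref{lem-correct} and all the estimates above hold with the deleted terms omitted. With $r=m-1$, this gives the exponent $m-1$.

Finally, $\Gamma_m$ is nondecreasing in $m$. Indeed, the mapping $(z,z_1)\mapsto(F(z),\mu z_1)$ passes the same test as $F$ and has the same Lipschitz bound. Any monotone approximation of it gives one of $F$, by setting $z_1=0$ and dropping the last component. This completes the proof for both terms in the definition of $Q_m$.
\end{proof}

Combining Theorems~\ref{thm-upper} and~\ref{thm-fixed}, we can estimate how many points are needed to recover~\eqref{eq-near} up to a constant factor.

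\begin{cor}\label{cor-number}
Fix $m\ge2$ and $A\ge2$. Let $k^*(\kappa)$ be the least $k\ge2$ with $\Gamma_m(k,\kappa)\le A$. Then, for some $c_{m,A}>0$ and all $\kappa\ge2$,
\[
c_{m,A}\,\frac{\kappa^{Q_m/2}}{(\ln\kappa)^{Q_m}}\le k^*(\kappa)\le\big\lceil(170m\kappa)^m\big\rceil,
\qquad\hbox{and}\qquad \frac{Q_m}2\ge m-3\sqrt m.
\]
\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{thm-upper}(b), and it gives $\ln k^*\le C_m\ln\kappa$. By Theorem~\ref{thm-fixed} and $A\ge1$, we must have $c_m\sqrt\kappa\le A(k^*)^{1/Q_m}\ln k^*$, which yields the lower bound.

The last inequality is trivial for $m\le9$. For $m>9$, the definition of $r_m$ gives $r_m\le\sqrt{2m}$ and $m\le r_m^2/2+3r_m/2+2$. Thus, $r_m^2/2\ge m-\frac32\sqrt{2m}-2\ge m-3\sqrt m$.
\end{proof}

\section{Conclusions}\label{sec-concl}

In this paper, we compared the uniform closeness hypothesis of~\cite{AN} with its $k$-point versions for Lipschitz mappings on $\R^m$. In a fixed dimension, these versions imply uniform closeness, up to a constant factor, once $k$ is of order $\kappa^m$. Our examples show that this exponent cannot be lowered below $m-3\sqrt m$. In unrestricted dimension and for large $\kappa$, every fixed $k$ loses a factor of order $\sqrt\kappa$. The VIs in all of our examples are solvable, so the examples limit the reach of the closeness hypothesis and not the existence of solutions. We have not determined the exact exponent between $Q_m/2$ and $m$, nor a matching upper bound on $\Gamma_m(k,\kappa)$ for intermediate values of $k$.

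\end{document}
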